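\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lap}{\texttt{Lap}}
\newcommand{\AT}{\texttt{AboveThreshold}}
\newcommand{\Test}{\texttt{Test}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Unbounded Adaptive Composition: Nearly Instance-Optimal\\ Counts, Medians and Maxima under Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an analyst who adaptively asks an unbounded stream of queries, each an arbitrary private analysis of some subgroup of $n$ users, under a single privacy budget $\eps\le1$.
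We give an $\eps$-differentially private mechanism that decides online how much budget each query receives and whose data it may use. It needs no bound on the number of queries or on the number of subgroups containing a user.
We compare it with the best offline $\eps$-differentially private mechanism that is told the user--query membership graph in advance and has to be accurate only on subgraphs of that graph.
For counting queries, with probability $1-\beta$, our error is within a factor $O(\log^6(nT/\beta))$ of this benchmark at every time $T$ and in every symmetric norm. A factor $\Omega(\log T)$ is unavoidable.
The upper bound also holds for the rank error of medians and maxima of unbounded non-negative integer data, with a further factor logarithmic in the largest value.
For counts, a variant competes with $(\eps,\delta)$-differentially private mechanisms when $\delta\le 1/(4n)$, with $1/\delta$ added inside the logarithm.
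Our main tool is a pure differentially private sparse vector test that charges users individually and that we prove accurate under adaptive queries.
\end{abstract}

\section{Introduction}

A privacy system is rarely asked for just one statistic. An analyst wants the median spend in one city, then the largest purchase of one product, then the number of visitors to one page, and each answer suggests the next question. Every query concerns a subgroup of the users. Nobody knows beforehand how many queries there will be or how the subgroups will overlap, yet one privacy guarantee has to cover them all.

For a single query, Durfee \cite{durfee} showed that the data need no prior bound. Running $\AT$ over growing candidates finds a quantile or maximum under pure differential privacy. One of his motivations is that in large systems the range and size of the data vary greatly between groups. A second prior bound appears as soon as the groups overlap. To choose the privacy parameter of a query one must bound either the number of queries or the number of groups per user. A loose bound adds needless noise, and a tight one discards data that later queries need. This work removes that bound too.

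\subsection{Our contributions}

We give a mechanism that sits between the analyst and any collection of private algorithms. When a query arrives, the mechanism chooses a subset of its group and a privacy parameter, and runs the requested algorithm with them. The \emph{cost} of the query measures the number of members left out together with the reciprocal of the privacy parameter. The interaction is $\eps$-differentially private however long it continues. We assume $\eps\le 1$ throughout.

Let $G_T$ be the bipartite graph joining each of the first $T$ queries to the members of its group. We define a combinatorial profile of $G_T$, and show that with high probability it bounds the sorted list of costs, at all times, up to a polylogarithmic factor (Theorem~\ref{thm:main}). For example, suppose every subgraph of $G_T$ has at most $d$ edges per vertex. Then every query has cost $d\cdot\mathrm{polylog}(nT)/\eps$. Basic composition would have $T$ in place of $d$, and parallel composition the largest number of groups containing one user. Both can be arbitrarily large when $d=1$. Our mechanism is not told $d$.

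We then show that the profile is a lower bound for every private mechanism, even an offline one that is designed for $G_T$ and judged only on subgraphs of $G_T$ (Theorem~\ref{thm:lower}). So for counts our mechanism is within $O(\log^6(nT/\beta))$ of that benchmark, with probability $1-\beta$, in all symmetric norms at once. Combined with an unbounded quantile search, it has the same guarantee for the rank error of medians and maxima of non-negative integers, up to a further factor logarithmic in the largest value (Theorem~\ref{thm:optimal}). Against this benchmark, then, not knowing the future queries, facing an adaptive analyst and not knowing the overlaps together cost only logarithmic factors. The results on costs and counts also hold for $(\eps,\delta)$-differential privacy with $\delta\le1/(4n)$, with a smaller profile and with $1/\delta$ inside the logarithm.

The proof has two parts. The first is a threshold test that charges a user only for positive answers on sets containing that user. For monotonic queries the privacy loss of such a test is bounded in one direction, an asymmetry that Durfee's one-sided analysis of $\AT$ makes explicit. Testing on a secret sample bounds the other direction \cite{ghazi}. However, the tested sets now depend on the sample through earlier answers. We show that the sample stays representative by analyzing its posterior distribution.

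The second part passes each query through a sequence of rounds, each with its own budgets. Users exhaust their budgets in a round because of the queries that reach it. We show that either the round settles half of those queries, or the exhausted users and unsettled queries form an obstruction that defeats every private mechanism.

There are two limitations. Our constants and exponent are large, and we make no claim of practicality. We only show that one logarithmic factor is necessary (Proposition~\ref{prop:log}). Also, the benchmark ranges over all subgraphs of $G_T$. It gives no credit for public logical relations between groups, such as two predicates being equal or nested, and mechanisms that use such relations can do better.

\subsection{Background literature}

Basic and advanced composition \cite{dmns,drv} charge every user for every query, and parallel composition \cite{pinq} takes advantage of disjoint groups. Individual accounting \cite{ebadi,fz} gives each user a budget and removes the user once it is spent. It guarantees privacy, but leaves open how to spend the budgets and how much error the removals cause.

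The closest algorithms to ours build on the Sparse Vector Technique \cite{dnrrv,lyu}. Kaplan, Mansour and Stemmer \cite{kms} introduced individual charging for threshold tests under approximate differential privacy. Cohen and Lyu \cite{tct} gave a general method for paying only for outcomes other than $\bot$, and our Lemma~\ref{lem:loss} is a moment version of their argument. Ghazi, Kamath, Kumar, Manurangsi and Sealfon \cite{ghazi} obtained pure differential privacy by subsampling a mechanism with one-sided privacy, and we use their idea. The heavy hitter guarantees in \cite{kms,ghazi} depend on the largest number of heavy queries containing one user. We do not assume this number is bounded, so users do run out of budget, and most of our analysis concerns that event. That privacy keeps a sample representative is the principle behind adaptive data analysis \cite{dfhprr}, and the posterior view of it appears in \cite{jung}. Our halving argument resembles the peeling of graphs of bounded arboricity \cite{be}.

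Contribution bounds have mostly been studied offline. Amin et al.\ \cite{amin} and Liu et al.\ \cite{liu} compete with the best single clipping bound, rather than with all mechanisms. Dick, Joseph and Raman \cite{djr} prove near-optimality for domain discovery on Zipfian data. Huang, Liang and Yi \cite{hly} and Dick et al.\ \cite{dkss} compete with mechanisms tailored to the dataset. We follow \cite{dkss} in judging such a mechanism on smaller datasets, but they delete a few users whereas we delete any set of memberships. Bun, Steinke and Ullman \cite{bsu} showed that particular families of queries can be exponentially harder online or adaptively than offline. There is no such gap for our benchmark. Our lower bounds apply packing \cite{ht} and fingerprinting \cite{buv,dssuv,bsu} to suitable subgraphs. We know of no earlier instance-optimality guarantee of this kind for adaptive query streams.

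\subsection{Organization}

Section~\ref{sec:prelim} defines the model, the benchmark and the profile. Section~\ref{sec:svt} develops the threshold test, and Section~\ref{sec:comp} gives the composition mechanism. Section~\ref{sec:opt} proves the lower bound and treats counts, quantiles and maxima. Appendix~\ref{sec:app} contains one deferred lemma and the arguments needed only when $\delta>0$.

\section{Preliminaries}\label{sec:prelim}

A dataset $x=(x_1,\dots,x_n)$ holds the data of $n$ users, and $n$ is public. We fix $0<\eps\le1$, $0\le\delta\le1/(4n)$ and $0<\beta\le1/2$. To treat both kinds of privacy together we set
\[
p=1 \text{ if } \delta=0, \qquad p=2 \text{ if } \delta>0 .
\]
Logarithms written $\log$ have base 2, and $\lap(b)$ is Laplace noise of scale $b$.

\begin{definition}[\cite{dmns}]
Two datasets are neighbors if they differ in the data of one user. A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in O]\le e^\eps\Pr[M(x')\in O]+\delta$ for all neighbors $x,x'$ and all events $O$. An interactive mechanism is $(\eps,\delta)$-DP if this holds for every analyst and every finite prefix of the transcript.
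\end{definition}

Query $j$ consists of a predicate and an algorithm $\cA_j$, and both may depend on earlier answers. Its \emph{group} $S_j$ is the set of users whose data satisfy the predicate. For each $\eta\in(0,1]$, the algorithm $\cA_j(\cdot,\eta)$ takes the data of a set of users and is $(\eta,0)$-DP with respect to adding or removing one user. The \emph{membership graph} $G_T$ joins each query $j\le T$ to the users in $S_j$.

A \emph{symmetric norm} is a norm on finitely supported sequences that is unchanged by permutations and sign changes. Examples are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and the sum of the $k$ largest absolute values. Such a norm is monotone in the absolute values of the entries.

\begin{definition}\label{def:opt}
Let $G$ be a membership graph. Regard each graph $H\subseteq G$ obtained by deleting edges as a dataset, in which a user's data are that user's edges. Given a symmetric norm, $\OPT(G)$ is the infimum of all $\alpha$ for which some $(\eps,\delta)$-DP mechanism, on every $H\subseteq G$, estimates the vector of group sizes within distance $\alpha$ with probability at least $9/10$.
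\end{definition}

The mechanism here may depend on $G$ and on the norm. In particular, take any error bound that some private mechanism meets with probability $9/10$ on all graphs, and that does not grow when edges are deleted. Its value at $G$ is at least $\OPT(G)$.

\begin{definition}\label{def:block}
Let $\lambda\ge1$ be an integer. A \emph{$\lambda$-block} of $G$ is a set $U$ of users together with a nonempty set $J$ of queries such that every query in $J$ has at least $\lambda$ members in $U$, and
\[
|J|\ \ge\ \eps^p\lambda^{p-1}|U| .
\]
Let $h_G(\lambda)$ be the largest $|J|$ in a $\lambda$-block. The \emph{profile} of $G$ is the sequence $\varphi_G(r)=\max\{\lambda: h_G(\lambda)\ge r\}$ for $r\ge1$. Empty maxima are 0.
\end{definition}

Informally, a block is a set of users too small to support accurate answers to all the queries that rely on it.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
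\item[(i)] If $\lambda\le1/\eps$, then $h_G(\lambda)$ is the number of queries with at least $\lambda$ members.
\item[(ii)] A union of $\lambda$-blocks with disjoint query sets is a $\lambda$-block.
\item[(iii)] If every subgraph of $G$ has at most $d$ edges per vertex, then $\varphi_G(1)\le d+d^{1/p}/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $\lambda$ members of each such query, so that $|U|\le\lambda|J|$. For (ii), add the defining inequalities. For (iii), a block has $\lambda|J|\le d(|J|+|U|)$, so $\lambda\le d+d/(\eps^p\lambda^{p-1})$, and we solve for $\lambda$.
\end{proof}

\section{Sparse Vector with Individual Charging}\label{sec:svt}

In this section we build a test that tells whether a set of users has more than about $N$ members. It charges only the users in the set, and only when it answers yes.

\subsection{The monitor}

Fix an integer $L\ge4$ with $2^L\ge4n$, and set
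\begin{equation}\label{eq:params}
\kappa=\frac{\eps}{160L^4},\qquad F_0=\frac{16000L}{\kappa},\qquad
\omega=\begin{cases}40L\kappa=\eps/(4L^3)&\text{if }p=1,\\ 1&\text{if }p=2.\end{cases}
\end{equation}
A \emph{ledger} is a number that starts at 0, and it is \emph{full} once it reaches $\kappa^p$. We will only add to ledgers that are not full, and at most $F_0^{-p}\le\kappa^p$ at a time. Hence every ledger stays below $2\kappa^p$.

A \emph{monitor} keeps one ledger per user. A user is \emph{live} if that ledger is not full.

\begin{algorithm}
\caption{Monitor}\label{alg:monitor}
\begin{algorithmic}[1]
\STATE \textbf{Initialization.} If $p=1$, put each user in a secret set $Z$ independently with probability $\omega/(1+\omega)$. If $p=2$, let $Z$ contain all users.
\STATE \textbf{On a call} $\Test(R,N)$, with a set $R$ of users and a level $N\ge F_0$:
\STATE \quad Let the \emph{tested set} $A$ consist of the live users in $R$
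\STATE \quad If $|A\cap Z|+\lap(1/\eta_N)\le5\omega N$, where $\eta_N=10L/(\omega N)$, return $\bot$
\STATE \quad Otherwise add $N^{-p}$ to the ledger of every user in $A$ and return $\top$
\end{algorithmic}
\end{algorithm}

Users are charged whether or not they are in $Z$, so the ledgers depend on $Z$ only through the answers. For the rest of this section, suppose that each call is a function of the monitor's earlier answers. A sequence $y$ of answers then determines all the tested sets. Write $f(s,y)$ for the probability of $y$ given $Z=s$, and $s+i$ for $s\cup\{i\}$.

\begin{lemma}\label{lem:onesided}
If $p=1$, then $f(s+i,y)\le2f(s,y)$ for all $s$, $y$ and $i\notin s$.
\end{lemma}

\begin{proof}
Adding $i$ raises $|A\cap Z|$ by one in the tests with $i\in A$ and leaves the others unchanged. This makes $\bot$ less likely, and multiplies the probability of $\top$ by at most $e^{\eta_N}$. The sum of $\eta_N$ over the positive tests containing $i$ is $10L/\omega$ times the ledger of $i$. It is therefore at most $20L\kappa/\omega=1/2$, and $e^{1/2}<2$.
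\end{proof}

\subsection{Accuracy under adaptive calls}

The reverse of Lemma~\ref{lem:onesided} can fail, since a long run of $\bot$ answers can be strong evidence that a user is not in $Z$. The next lemma, proved in Appendix~\ref{app:loss}, shows that this is rare.

\begin{lemma}\label{lem:loss}
Let $P$ and $Q$ be laws of a finite sequence $y_1,y_2,\dots$. Suppose that, given any prefix, the two conditional laws of $y_k$ have likelihood ratio in $[e^{-\eta_k},e^{\eta_k}]$, where $\eta_k$ is a function of the prefix. Suppose also that $\sum_{k:y_k\ne\bot}\eta_k^2\le\rho$ for every sequence. If $\xi\ge1$ and always $\xi\eta_k\le1/4$, then for every $a$,
\[
\Pr_{P}\left[\ln\frac{dP}{dQ}>a\right]\le\exp(16\xi^2\rho-\xi a).
\]
\end{lemma}

We say that a test is \emph{correct} if it returns $\top$ with $|A|>N$, or returns $\bot$ with $|A|\le40N$.

\begin{lemma}\label{lem:accuracy}
For each $k$, the probability that a $k$th test is made and is incorrect is at most $2^Le^{-10L}$.
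\end{lemma}

\begin{proof}
Let $A$ and $N$ belong to the $k$th test, and let $c=|A\cap Z|$. The noise has magnitude less than $\omega N$ except with probability $e^{-10L}$. Outside this event, an incorrect test requires either $|A|\le N$ and $c\ge4\omega N$, or $|A|>40N$ and $c\le6\omega N$. Neither is possible when $p=2$, so let $p=1$. Then $\omega N\ge640000L^2$ and $\eta_N\le1/(64000L)$ at every level.

Condition on the first $k-1$ answers $y$. This fixes $A$ and $N$, and makes the probability of $Z=s$ proportional to $\omega^{|s|}f(s,y)$.

Suppose $|A|\le N$. By Lemma~\ref{lem:onesided}, each user is in $Z$ with probability at most $2\omega$, whatever the rest of $Z$ may be. Thus $\E[2^c\mid y]\le(1+2\omega)^{|A|}\le e^{2\omega N}$, and
\[
\Pr[c\ge4\omega N\mid y]\le(e^2/16)^{\omega N}\le2^{-\omega N}.
\]

Suppose $|A|>40N$. Call $(s,y)$ \emph{good} if $f(s+i,y)\ge f(s,y)/2$ for all $i\notin s$, and \emph{bad} otherwise. For an integer $m\ge0$, sum $\Pr[Z=s+i\mid y]$ over all good $s$ with $|A\cap s|\le m$ and all $i\in A\setminus s$. Each set arises as $s+i$ at most $m+1$ times, so
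\[
\frac\omega2(|A|-m)\Pr[c\le m\text{ and good}\mid y]\ \le\ (m+1)\Pr[c\le m+1\mid y].
\]
If $m+1\le7\omega N$, then $|A|-m\ge33N$, and therefore
\[
\Pr[c\le m\mid y]\le\Pr[\text{bad}\mid y]+\tfrac12\Pr[c\le m+1\mid y].
\]
Applying this $\lfloor\omega N\rfloor$ times, starting at $m=\lfloor6\omega N\rfloor$, gives
\[
\Pr[c\le6\omega N\mid y]\le2\Pr[\text{bad}\mid y]+2^{-\lfloor\omega N\rfloor}.
\]

We now average over $y$, and it remains to bound $\Pr[\text{bad}]$. Fix $s$ and $i\notin s$. Apply Lemma~\ref{lem:loss} to the first $k-1$ answers under $Z=s$ and under $Z=s+i$. A test has parameter $\eta_N$ if it contains $i$, and 0 otherwise. The parameters of the positive tests sum to at most $1/2$, so we may take $\rho=1/(128000L)$. With $\xi=20L$ and $a=\ln2$ the bound is less than $e^{-10L}$. Hence $\Pr[\text{bad}]\le ne^{-10L}$. The total failure probability is at most $(2n+2)e^{-10L}\le2^Le^{-10L}$.
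\end{proof}

\section{Unbounded Composition}\label{sec:comp}

In this section we use monitors to choose, for each query, a set $K_j\subseteq S_j$ of users to keep and a noise scale $\sigma_j$.

\subsection{Unbounded composition mechanism}

Let $L_0\ge4$ be the least power of two such that $2^{L_0}\ge4n/\beta$ and, if $\delta>0$, also $2^{L_0}\ge4/\delta$. We cut the stream into \emph{phases} with parameters $L=L_0,2L_0,4L_0,\dots$. Phase $L$ handles the next $2^L-1$ queries. It starts from a fresh state and uses the parameters \eqref{eq:params}.

Let $\mathcal F=\{F_0,2F_0,\dots,2^{L-1}F_0\}$. A \emph{round} is a pair $(F,t)$ with \emph{floor} $F\in\mathcal F$ and $t\in\{1,\dots,L\}$. Each round has its own monitor. It also has one \emph{spending ledger} for each user and each level $N\in\mathcal F$ with $N\ge F$. Monitors and ledgers persist from query to query. So in one phase a user has $L^2$ monitor ledgers and at most $L^3$ spending ledgers.

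The floor is a guess for the noise scale, and it grows geometrically like the candidates in \cite{durfee}. Within a round, a user pays for a query from the spending ledger that matches the number of members still waiting. This stops large groups from using up the budget that small groups need. In Algorithm~\ref{alg:main}, tests, liveness and ledgers always refer to the current round.

\begin{algorithm}
\caption{Unbounded composition mechanism, on query $j$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $R=S_j$, $K_j=\emptyset$ and $\sigma_j=0$
\FOR{each round $(F,t)$, in increasing order of $F$ and then of $t$}
\FOR{$N=2^{L-1}F_0,\,2^{L-2}F_0,\,\dots,\,F$}
\IF{$\Test(R,N)=\top$}
\STATE Set $\sigma_j=F$
\STATE For each user in the set just tested whose level-$N$ spending ledger is not full, add $F^{-p}$ to that ledger and move the user from $R$ to $K_j$ \label{line:keep}
\STATE Call $\Test(R,N)$ again, and if it returns $\top$ go directly to the next round \label{line:abort}
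\ENDIF
\ENDFOR
\STATE Discard all live users from $R$ \label{line:discard}
\ENDFOR
\STATE Output $\sigma_j$. If $\sigma_j>0$, also output $\cA_j$ run on the data of $K_j$ with $\eta=1/\sigma_j$
\end{algorithmic}
\end{algorithm}

Given $S_j$, and apart from running $\cA_j$, a query takes $O(L^3(1+|S_j|))$ operations. For a query in phase $L$ we define
\[
\cost_j=|S_j\setminus K_j|+L\sigma_j .
\]
The factor $L$ leaves room for a high-probability bound on noise of scale $\sigma_j$. Let $\Lambda_T=\log(nT/\beta)$ if $\delta=0$, and $\Lambda_T=\log(nT/(\beta\delta))$ otherwise. The phase containing query $T$ has $L=O(\Lambda_T)$.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, $0\le\delta\le1/(4n)$ and $0<\beta\le1/2$. Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP. For every dataset and every adaptive analyst, with probability at least $1-\beta/2$ the following holds for all $T\ge r\ge1$. The $r$th largest of $\cost_1,\dots,\cost_T$ is at most
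\[
C\Lambda_T^6\,\varphi_{G_T}(\lceil r/2\rceil),
\]
where $C$ is an absolute constant. On this event, $\|(\cost_j)_{j\le T}\|\le2C\Lambda_T^6\|\varphi_{G_T}\|$ for all $T$ and all symmetric norms.
\end{theorem}

\subsection{Privacy analysis}\label{sec:privacy}

We let the transcript include the answers to all tests. A transcript then determines the queries, the flow of control and every $\sigma_j$. Moreover, given the transcript, a user's ledgers and membership in each of the sets $R$, $A$ and $K_j$ depend only on that user's own data. This follows by induction over the steps of the algorithm.

Fix a user $u$, and let $x^{-u}$ be $x$ with $x_u$ replaced by a null value that satisfies no predicate. It suffices to show that the transcripts on $x$ and $x^{-u}$ satisfy the $(\eps/2,\delta/4)$ inequality in both directions. Two such steps connect any pair of neighbors, and $(1+e^{1/2})/4<1$. For a fixed transcript, the sets under $x^{-u}$ are the sets under $x$ with $u$ removed.

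If $u$ enters $K_j$ at floor $F$, then $u$ pays $F^{-p}$ and $\sigma_j\ge F$. So within phase $L$,
\begin{equation}\label{eq:spend}
\sum_{j:\,u\in K_j}\sigma_j^{-p}\le2L^3\kappa^p .
\end{equation}

Let $\delta=0$. The case $\delta>0$ is in Appendix~\ref{app:privacy}. The secret samples are independent, so the likelihood of a transcript has one factor for each monitor and one for each call to some $\cA_j$. Let $s$ be a monitor's sample among the users other than $u$, and compute $f$ from the tested sets that the transcript determines under $x$. The monitor's factor is
\[
\E_s f(s,y)\quad\text{under }x^{-u},\qquad
\E_s\frac{f(s,y)+\omega f(s+u,y)}{1+\omega}\quad\text{under }x .
\]
By Lemma~\ref{lem:onesided}, the ratio of the second to the first lies between $1/(1+\omega)$ and $(1+2\omega)/(1+\omega)$, and hence in $[e^{-\omega},e^\omega]$. The factor for $\cA_j$ changes by a factor of at most $e^{1/\sigma_j}$ if $u\in K_j$, and is unchanged otherwise. By \eqref{eq:spend}, the privacy loss of phase $L$ is at most $L^2\omega+2L^3\kappa\le\eps/(2L)$ in absolute value. The sum over all phases is less than $\eps/2$.

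\subsection{Cost analysis}

Consider one monitor, and fix all randomness other than its own sample and noise. Each call to it is then a function of its earlier answers, so Lemma~\ref{lem:accuracy} applies. Phase $L$ makes at most $2L^32^L\le2^{3L}$ tests, so it contains an incorrect test with probability at most $2^{4L}e^{-10L}\le2^{-L}$. Over all phases these probabilities sum to at most $2\cdot2^{-L_0}\le\beta/2$. From here on we assume that every test is correct. The rest of the argument holds for any sequence of queries.

Fix $T$ and a phase $L$. Consider only the queries $j\le T$ in this phase, and let $h$ be the function of Definition~\ref{def:block} for their membership graph. We use two consequences of correctness.

First, every set tested at level $N$ has at most $80N$ users. At the top level this holds because $N\ge n$. A lower level is reached only after a $\bot$ at level $2N$, and the live part of $R$ only shrinks during a round.

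Second, line~\ref{line:discard} discards at most $40F$ users, because it directly follows a $\bot$ at level $F$.

In a round with floor $F$, call a query \emph{open} if $|R|>F$. A query that is not open receives no $\top$ in this or any later round. Set $\Gamma=\eps F_0=O(L^5)$.

\begin{lemma}\label{lem:halve}
Let $\lambda\ge1$ be an integer, and consider a round with floor $F\ge\Gamma\lambda$. If $m$ queries are open on entering the round, then at most $\max\{2h(\lambda),m/2\}$ are open on leaving it.
\end{lemma}

\begin{proof}
Look at this round's ledgers after all the queries under consideration. Let $W_N$ be the users whose level-$N$ spending ledger is full, and $W_0$ the users who are no longer live.

Only the $m$ open queries cause charges. Each adds at most $80NF^{-p}$ in total to the level-$N$ spending ledgers. Each also has at most $2L$ positive tests, and a positive test adds at most $80N^{1-p}\le80F^{1-p}$ in total to the monitor ledgers. Therefore
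\begin{equation}\label{eq:full}
|W_N|\le\frac{80Nm}{(\kappa F)^p},\qquad |W_0|\le\frac{160LFm}{(\kappa F)^p}.
\end{equation}

Let $D$ be the set of queries that are open on leaving, and assume it is nonempty. Suppose a query in $D$ left through line~\ref{line:abort} at level $N$. Then more than $N$ of its members were tested twice at that level without being kept in line~\ref{line:keep}, and these all lie in $W_N$. If instead it reached line~\ref{line:discard}, then more than $F$ of its members were not live, and these lie in $W_0$.

We thin these sets to obtain a block. Form a random set $U$ by independently selecting each element of each $W_N$ with probability $8\lambda/N$, and each element of $W_0$ with probability $8\lambda/F$, and taking the union. By \eqref{eq:full},
\[
\E|U|\le\frac{1920\,\lambda Lm}{(\kappa F)^p}.
\]
For a query in $D$, the number of members in $U$ is a sum of independent indicators with mean at least $8\lambda$. By Chebyshev's inequality it is less than $\lambda$ with probability at most $8/49<1/6$. Let $J\subseteq D$ be the queries with at least $\lambda$ members in $U$. Markov's inequality gives $\Pr[|J|<|D|/2]\le1/3$ and $\Pr[|U|>2\E|U|]\le1/2$. Fix a choice of $U$ that avoids both events.

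If $(U,J)$ is a $\lambda$-block, then $|D|\le2h(\lambda)$. If it is not, then
\[
|D|\le2|J|<2\eps^p\lambda^{p-1}|U|\le7680\,Lm\left(\frac{\eps\lambda}{\kappa F}\right)^p\le\frac m2,
\]
because $\eps\lambda/(\kappa F)\le1/(\kappa F_0)=1/(16000L)$.
\end{proof}

\begin{lemma}\label{lem:count}
Every query has $\cost_j\le2L|S_j|$. For every integer $\lambda\ge1$, at most $2h(\lambda)$ queries have $\cost_j>164L\Gamma\lambda$.
\end{lemma}

\begin{proof}
A $\top$ at floor $F$ implies $|S_j|>F$. So $\sigma_j\le|S_j|$, which gives the first claim. In particular, a query with $\cost_j>164L\Gamma\lambda$ has at least $\lambda$ members. This settles the case $\lambda>n$, and by Lemma~\ref{lem:blocks}(i) it settles the case $\lambda\le1/\eps$.

Otherwise $F_0<\Gamma\lambda\le2^{L-1}F_0$, so some floor satisfies $\Gamma\lambda\le F<2\Gamma\lambda$. The phase has fewer than $2^L$ queries. By Lemma~\ref{lem:halve}, at most $2h(\lambda)$ of them are open after the $L$ rounds with this floor.

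Any other query receives no further $\top$, so it has $\sigma_j\le F$. It has discarded at most $\sum_{F'\le F}40LF'\le80LF$ members so far, and at most $F$ remain in $R$. Its cost is thus at most $82LF<164L\Gamma\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is shown in Section~\ref{sec:privacy} and Appendix~\ref{app:privacy}. Different phases have disjoint query sets, so by Lemma~\ref{lem:blocks}(ii) their values of $h(\lambda)$ sum to at most $h_{G_T}(\lambda)$. By Lemma~\ref{lem:count}, there is an absolute constant $C'$ such that, for every $\lambda$, at most $2h_{G_T}(\lambda)$ queries $j\le T$ have cost above $C'\Lambda_T^6\lambda$.

Let $\phi=\varphi_{G_T}(\lceil r/2\rceil)$. If $\phi=0$, then fewer than $r$ groups are nonempty by Lemma~\ref{lem:blocks}(i), and the $r$th largest cost is 0. Otherwise take $\lambda=\phi+1\le2\phi$. Then $h_{G_T}(\lambda)<\lceil r/2\rceil$, so $2h_{G_T}(\lambda)<r$, and the $r$th largest cost is at most $2C'\Lambda_T^6\phi$. Finally, repeating each entry of a sequence twice at most doubles a symmetric norm.
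\end{proof}

\section{Counts, Quantiles and Maxima}\label{sec:opt}

In this section we show that no private mechanism can beat the profile by more than a constant factor, and we convert the bound on costs into bounds on error.

In a quantile query, each member of the group has a non-negative integer value determined by that member's data. No upper bound on the values is known. For a set $S$ of users, write $S(<o)$ and $S(\le o)$ for the number of values below $o$ and at most $o$. The \emph{rank error} of an answer $o$ for the quantile $q\in[0,1]$ is the least $\alpha\ge0$ with
\[
S(<o)\le q|S|+\alpha\qquad\text{and}\qquad S(\le o)\ge q|S|-\alpha .
\]
For the maximum, $q=1$, we also give infinite error to any answer that exceeds every value of a nonempty group.

For medians and for maxima we define $\OPT(G)$ as in Definition~\ref{def:opt}, using the norm of the vector of rank errors. The datasets are now the subgraphs of $G$ with a value in $\{1,\dots,900\}$ on each edge. A larger range of values would only raise this benchmark.

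\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$. There is an absolute constant $c>0$ such that $\OPT(G)\ge c\|\varphi_G\|$ for every membership graph $G$ and every symmetric norm. This holds for counts when $0\le\delta\le1/(4n)$, and for medians and maxima when $\delta=0$.
\end{theorem}

\begin{proof}
We may assume that $G$ has an edge.

\emph{Choosing disjoint blocks.} For each $m\ge0$, among the blocks with $2^m\le|J|<2^{m+1}$, choose one $(U_m,J_m)$ with the largest $\lambda$, and call this value $\lambda_m$. We skip $m$ if there is no such block. Then $\varphi_G(r)\le\max\{\lambda_m:2^{m+1}>r\}$. Split the indices $m$ by their residue modulo 3. For one of the classes, the same maximum restricted to that class defines a sequence $\varphi'$ with $\|\varphi'\|\ge\|\varphi_G\|/3$. We keep only this class.

Remove from each $J_m$ the queries of the kept blocks with smaller index, and call the result $J'_m$. At most $2^{m+1}/7\le|J_m|/2$ queries are removed. So the sets $J'_m$ are disjoint, and
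\begin{equation}\label{eq:half}
|J'_m|\ge2^{m-1},\qquad \eps^p\lambda_m^{p-1}|U_m|\le2|J'_m| .
\end{equation}
Let $v_j=\lambda_m$ for $j\in J'_m$, and $v_j=0$ for all other $j$. If $2^{m+1}>r$, then $|J'_m|\ge\lceil r/4\rceil$. Hence the $\lceil r/4\rceil$th largest entry of $v$ is at least $\varphi'(r)$, and $\|v\|\ge\|\varphi'\|/4\ge\|\varphi_G\|/12$.

\emph{A hard distribution for counts.} For each $j\in J'_m$, fix $\lambda_m$ of its edges into $U_m$, and delete all other edges of $G$. Independently for each $j$, draw $\theta_j$ uniformly from $[0,1]$ and keep each fixed edge of $j$ independently with probability $\theta_j$. Call the result $H$. The group size $c_j$ in $H$ is uniform on $\{0,\dots,\lambda_m\}$, and given its size the group is a uniformly random subset of the fixed members.

Fix an $(\eps,\delta)$-DP mechanism $M$. Let $e_j=M(H)_j-c_j$, and let $I_j$ be the indicator of $|e_j|\ge v_j/3600$. We claim that each kept block satisfies
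\begin{equation}\label{eq:claim}
\frac1{|J'_m|}\sum_{j\in J'_m}\E I_j\ge\frac18 .
\end{equation}
To prove this, write $\lambda$, $U$ and $J'$ for the block, and let $z=|J'|$.

Suppose $\lambda\le1800$, so that $\lambda/3600\le1/2$. Fix $j\in J'$ and let $a_k=\Pr[|e_j|\ge1/2\mid c_j=k]$. The laws of $H$ given $c_j=k$ and given $c_j=k+1$ can be coupled so that the two graphs are neighbors. Thus $1-a_k\le e\,a_{k+1}+\delta$ and $1-a_{k+1}\le e\,a_k+\delta$. Adding these gives $a_k+a_{k+1}\ge2(1-\delta)/(1+e)\ge3/8$. There are at least $(\lambda+1)/3$ disjoint pairs of consecutive values, so $\E I_j\ge1/8$.

Suppose $\lambda>1800$ and $\delta=0$. Let $H^0$ be $H$ without the edges of $J'$. The output $M(H^0)$ is independent of $(c_j)_{j\in J'}$. Given this output, each of its coordinates in $J'$ is within $\lambda/3600$ of $c_j$ with probability at most $(\lambda/1800+1)/(\lambda+1)\le1/900$, independently. So at least half of them are that accurate with probability at most $2^z900^{-z/2}=15^{-z}$. The graphs $H$ and $H^0$ differ in at most $|U|$ users, and $\eps|U|\le2z$ by \eqref{eq:half}. By group privacy, $M(H)$ has the same property with probability at most $(e^2/15)^z\le1/2$. The left side of \eqref{eq:claim} is therefore at least $1/4$.

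The remaining case, $\lambda>1800$ and $\delta>0$, is proved in Appendix~\ref{app:finger}.

\emph{Passing to the norm.} Let $w_j=v_jI_j$. Averaging the entries of a vector within each $J'_m$ does not increase a symmetric norm, so \eqref{eq:claim} gives $\E\|w\|\ge\|\E w\|\ge\|v\|/8$. Since $\|w\|\le\|v\|$ always, we have $\|w\|\ge\|v\|/50$ with probability at least $1/8-1/50>1/10$. The same is then true for some fixed $H$. The error vector has norm at least $\|w\|/3600$, which proves the theorem for counts.

\emph{Medians and maxima.} Keep all the fixed edges. Give all edges of query $j$ one common value, drawn uniformly from $\{1,\dots,900\}$ and independently for each $j$. Let $I_j$ indicate that the answer differs from this value, in which case its rank error is at least $v_j/2$. For a given block, let $H^0$ be obtained by resetting its values to 1. Each answer computed from $H^0$ is right with probability at most $1/900$. The group privacy argument above therefore proves \eqref{eq:claim} for every $\lambda$, and we pass to the norm as before.
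\end{proof}

\subsection{Instance optimality}

We now specify the algorithms $\cA_j$, writing $K$ and $\sigma$ for $K_j$ and $\sigma_j$. If $\sigma=0$, the answer is 0. Otherwise a counting query returns $|K|+\lap(\sigma)$.

For a quantile query we use Durfee's unbounded search \cite{durfee}, with a margin that prevents overshooting. Let $\alpha_k=8\sigma\ln(4^{L+1}(k+1)^2)$. Draw $\nu\sim\lap(2\sigma)$ and independent $\nu_k\sim\lap(4\sigma)$, and return the first $k=0,1,2,\dots$ for which
\[
K(\le k)-q|K|+\alpha_k+\nu_k\ \ge\ \nu .
\]
This is $\AT$ on queries of sensitivity 1. With threshold noise $\lap(1/\eps_1)$ and query noise $\lap(1/\eps_2)$, $\AT$ is $(\eps_1+2\eps_2)$-DP \cite{lyu}, so the search is $(1/\sigma)$-DP. For real data that are bounded below, the search can be applied to each value's index on the geometric grid of \cite{durfee}, and ranks then refer to those indices.

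\begin{theorem}\label{thm:optimal}
Let $0<\eps\le1$, $0\le\delta\le1/(4n)$ and $0<\beta\le1/2$. With these choices of $\cA_j$, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP. For every dataset and every adaptive analyst, with probability at least $1-\beta$, the following hold for all $T$ and all symmetric norms.
\begin{enumerate}
\item[(i)] For a stream of counting queries, the vector of the first $T$ errors has norm
\[
O(\Lambda_T^6)\,\|\varphi_{G_T}\|\ \le\ O(\Lambda_T^6)\,\OPT(G_T).
\]
\item[(ii)] For a stream of quantile queries, let $V$ be the largest value in the first $T$ of them. The vector of their rank errors has norm $O(\Lambda_T^6\log(V+2))\,\|\varphi_{G_T}\|$. If $\delta=0$ and the queries are all medians or all maxima, this is $O(\Lambda_T^6\log(V+2))\,\OPT(G_T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a query in phase $L$. If $\sigma=0$, then $K=\emptyset$, and the answer 0 has error at most $|S_j|=\cost_j$. So assume $\sigma>0$.

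For a count, the noise has magnitude at most $2L\sigma$ except with probability $e^{-2L}\le4^{-L}$. The error is then at most $2\cost_j$.

For a quantile, we have $|\nu|\le\alpha_0/2$ and $|\nu_k|\le\alpha_k/2$ for all $k$, except with probability at most $4^{-L-1}(1+\pi^2/6)\le4^{-L}$. On this event the search stops no later than the first $k$ with $K(\le k)\ge q|K|$. Its output $o$ is therefore 0 or at most the largest value in $K$, and $K(<o)\le q|K|$. The stopping rule also gives $K(\le o)\ge q|K|-2\alpha_o$. Restoring the members of $S_j\setminus K$ adds at most $|S_j\setminus K|$ to the rank error. So the rank error is at most $|S_j\setminus K|+2\alpha_V=O(\cost_j\log(V+2))$.

These failure probabilities sum to at most $2^{-L}$ in phase $L$, and to at most $\beta/2$ overall. The claims now follow from Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

The factor in (i) cannot be replaced by a constant, even offline. This follows from a standard packing argument.

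\begin{proposition}\label{prop:log}
Let $0<\eps\le1$, $\delta=0$, $T\ge6$ and $n=\lfloor\ln(T/2)/\eps\rfloor$. For every $(\eps,0)$-DP mechanism for $T$ counts there is a nonempty graph $G$ on which, with probability more than $1/10$, its $\ell_\infty$ error is $\Omega(\log T)\cdot\OPT(G)$.
\end{proposition}

\begin{proof}
Let $G^j$ join all users to query $j$ and have no other edges. Adding $\lap(1/\eps)$ to that one count shows that $\OPT(G^j)\le3/\eps$. The sets of outputs with error less than $n/2$ on the different $G^j$ are disjoint. Suppose each had probability at least $9/10$ on its own graph. By group privacy, their total probability on the empty graph would be at least $\frac9{10}Te^{-\eps n}>1$, which is impossible.
\end{proof}

\appendix

\section{Deferred Proofs}\label{sec:app}

In this section we prove Lemma~\ref{lem:loss} and complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:lower} for $\delta>0$.

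\subsection{Paying only for positive answers}\label{app:loss}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix a prefix. Let $P$ and $Q$ now denote the two conditional laws of the next outcome $y$. Put $\ell=\ln(dP/dQ)$, so that $|\ell|\le\eta\le1/4$, and let $\pi=P(y\ne\bot)$. Expectations are under $P$.

We use $e^z\le1+z+z^2$ for $|z|\le1$. From $\E e^{-\ell}=1$ we get $\E\ell\le\E\ell^2$, and hence $\E e^{\xi\ell}\le1+2\xi^2\E\ell^2$.

The outcomes other than $\bot$ contribute at most $\eta^2\pi$ to $\E\ell^2$. If $\bot$ has positive probability, then
\[
P(\bot)\,|\ell(\bot)|\le e^\eta P(\bot)\,|1-e^{-\ell(\bot)}|=e^\eta\,|Q(y\ne\bot)-\pi|\le e^\eta(e^\eta-1)\pi\le2\eta\pi .
\]
So $\E\ell^2\le3\eta^2\pi$. With $\gamma=16\xi^2\eta^2\le1$ we obtain
\[
\E\exp\big(\xi\ell-\gamma\mathbf 1[y\ne\bot]\big)\le1+6\xi^2\eta^2\pi-(1-e^{-\gamma})e^{-1/4}\pi\le1,
\]
since $1-e^{-\gamma}\ge\gamma/2$ and $e^{-1/4}\ge3/4$.

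The product of these exponentials along the sequence is a supermartingale. Writing $\ell_k$ for the value of $\ell$ at step $k$, we conclude that $\E\exp(\xi\sum_k\ell_k)\le\exp(16\xi^2\rho)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Privacy in the approximate case}\label{app:privacy}

We continue from Section~\ref{sec:privacy} with $p=2$. There is no secret sample, so Lemma~\ref{lem:loss} applies directly to the transcripts on $x$ and $x^{-u}$, in either order. A test has parameter $10L/N$ if $u$ is in its tested set under $x$. A call to $\cA_j$ has parameter $1/\sigma_j$ if $u\in K_j$, and we treat all its outcomes as different from $\bot$. Every other step has parameter 0.

By \eqref{eq:spend} and the bound on the $L^2$ monitor ledgers, phase $L$ contributes at most
\[
L^2(10L)^2\cdot2\kappa^2+2L^3\kappa^2\le\frac{\eps^2}{120L^4}
\]
to the sum of squares. Summing over the phases, we may take $\rho=\eps^2/(100L_0^4)$. Every parameter in phase $L$ is at most $10L/F_0\le\kappa$, so we may take $\xi=L_0^2/\eps$. The privacy loss then exceeds $\eps/2$ with probability at most
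\[
\exp(0.16-L_0^2/2)\le2^{-L_0}\le\delta/4 .
\]
This gives the required $(\eps/2,\delta/4)$ inequality.

\subsection{Lower bound in the approximate case}\label{app:finger}

We prove \eqref{eq:claim} when $\lambda>1800$ and $\delta>0$. Let $b_{ij}$ indicate that the fixed edge between $i\in U$ and $j\in J'$ is kept. Let $d_i$ be the number of fixed edges from $i$ to $J'$, so that $\sum_id_i=z\lambda$. Set $\tau=1+\lambda/3600\le\lambda/1200$, and let $\psi$ clamp its argument to $[-\tau,\tau]$. For an output $o$, define
\[
X_i(o)=\sum_j(b_{ij}-\theta_j)\,\psi(o_j-c_j+b_{ij}),
\]
where the sum is over the fixed edges from $i$ to $J'$. We bound $X=\sum_i\E X_i(M(H))$ from both sides.

\emph{Upper bound.} Let $H^{-i}$ be $H$ without the edges of $i$. Given $\theta$, both $M(H^{-i})$ and the numbers $c_j-b_{ij}$ are independent of the bits of user $i$. So $X_i(M(H^{-i}))$ has mean 0 and second moment at most $\tau^2d_i/4$. Also $|X_i|\le\tau d_i$ always.

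Condition on $\theta$ and $H$, and apply the privacy inequality to the positive and negative parts of $X_i$. After averaging, this gives
\[
\E X_i(M(H))\le(e^\eps-1)\,\E|X_i(M(H^{-i}))|+2\delta\tau d_i\le\eps\tau\sqrt{d_i}+2\delta\tau d_i .
\]
By Cauchy--Schwarz, \eqref{eq:half} and $\delta\lambda\le\delta n\le1/4$,
\[
X\le\eps\tau\sqrt{|U|z\lambda}+2\delta\tau z\lambda\le(\sqrt2+1/2)\tau z\le2\tau z .
\]

\emph{Lower bound.} Checking both values of $b_{ij}$ shows that
\[
(b_{ij}-\theta_j)\psi(e_j+b_{ij})=(b_{ij}-\theta_j)\psi(e_j)+(1-\theta_j)b_{ij}\big(\psi(e_j+1)-\psi(e_j)\big).
\]
Fix $j$ and sum over its $\lambda$ fixed members. For the first term, let $g(\theta)=\E[\psi(e_j)\mid\theta_j=\theta]$, which is a polynomial in $\theta$. Differentiating the Bernoulli likelihood and integrating by parts gives
\[
\E\sum_i(b_{ij}-\theta_j)\psi(e_j)=\int_0^1\theta(1-\theta)g'(\theta)\,d\theta=\int_0^1(2\theta-1)g(\theta)\,d\theta\ge-\tau .
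\]
For the second term, we have $\psi(e_j+1)-\psi(e_j)\ge1-I_j$ and $\E[(1-\theta_j)b_{ij}]=1/6$. Its expected sum is therefore at least $\lambda/6-\lambda\E I_j$. Summing over $j$,
\[
X\ge z(\lambda/6-\tau)-\lambda\sum_{j\in J'}\E I_j .
\]

Comparing the two bounds gives $\frac1z\sum_{j\in J'}\E I_j\ge\frac16-\frac{3\tau}\lambda\ge\frac18$, which is \eqref{eq:claim}.

\end{document}
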